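\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Hm}{\mathbf{H}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Bin}{Bin}

\title{Random quasi-cyclic MDPC codes with several block rows\\
correct every pattern of $\Omega(\sqrt{n\log n})$ errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moderate density parity-check (MDPC) codes of length $n$ have parity checks of
weight about $\sqrt n$. Under an independence assumption, Tillich showed that two
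iterations of bit-flipping decode $\Theta(\sqrt n)$ random errors in suitable MDPC
codes with failure probability $e^{-\Omega(n\log\log n/\log n)}$. We obtain
failure probability zero without that assumption, for codes that are also
quasi-cyclic. The parity-check matrix is an $m\times b$ array of random circulants
of weight $\Theta(\sqrt n)$, with $2\le m<b$ fixed, and our statements hold with
probability tending to $1$ over this matrix as $n\to\infty$. Let $v$ and $w$ be its
column and row weights. Two iterations of majority bit-flipping correct every
error of weight up to $\frac{n}{2w}\ln(m-1)-o(\sqrt n)$, and no number of iterations
exceeds this radius by more than $v/m+o(\sqrt n)$. Any multiple of $\sqrt n$ is
reached by taking $m$ large. With a modified first iteration, every error of weight
up to $c\sqrt{n\log n}$ is corrected, for some constant $c>0$, as soon as $m\ge2$.
With a single block row no decoder can do this.
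\end{abstract}

\section{Introduction}

Quasi-cyclic MDPC codes give post-quantum encryption schemes whose keys have size
linear in the code length \cite{MTSB13}. Decryption uses an iterative decoder, and
an attacker who observes enough decoding failures recovers the secret key
\cite{GJS16}. One would therefore like to prove that failures are very rare or,
better, that there are none.

We call a code of length $n$ an MDPC code of type $(v,w)$ if it comes with a
parity-check matrix of column weight $v$ and row weight $w$, both of order
$\sqrt n$. One \emph{iteration of bit-flipping} flips simultaneously all the
positions for which more than half of the checks are unsatisfied.

Tillich \cite{T18} proved that one iteration corrects every pattern of
$\Omega(\sqrt n\log\log n/\log n)$ errors in a typical code from Gallager's
ensemble. His main theorem bounds the number of errors left by the first iteration
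when there are $t=\Theta(\sqrt n)$ random errors. It assumes that the counters of
the decoder are binomial and that the decisions on different bits are independent.
It yields a failure probability $e^{-\Omega(n\log\log n/\log n)}$ after two
iterations \cite[Theorem 1 and Corollary 2]{T18}.

There are only $e^{O(\sqrt n\log n)}$ errors of weight $t$, so a given code
satisfies this bound only if the decoder never fails. For the usual quasi-cyclic
codes this is impossible once $t\ge v$. Their parity-check matrix is a single row
of circulants $(h_1,h_2,\dots)$, and $(h_2,h_1,0,\dots)$ is a codeword of weight
$2v$. These codes also have near-codewords, that is, words of low weight with a
syndrome of low weight, which cause an error floor \cite{MMM04,V21,BBCPS21}.

Later work has followed two routes. Estimates for several iterations rest on
statistical models of the decoder \cite{ABP24,ALMPRTV25}. Bounds free of
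assumptions were obtained for one iteration in \cite{SBBC19}, and in
\cite{BMNR21}, which constructs quasi-cyclic codes of length $2(q^2+q+1)$
correcting any $\lfloor(q+1)/4\rfloor$ errors. For unstructured codes one can also
use expansion \cite{SS96}, but a set that expands by a factor $3v/4$ has at most
$4n/(3w)$ elements. We know of no earlier worst-case guarantee of order larger than
$\sqrt n$ for MDPC codes made of a bounded number of circulants.

We consider random parity-check matrices with $m\ge2$ block rows of circulants,
the number of circulants being fixed. With high probability over the matrix, and
with no assumption on the behavior of the decoder, the following holds for large $n$.
\begin{itemize}
\item The worst-case radius of bit-flipping with two or more iterations is
$\frac n{2w}\ln(m-1)$, up to an additive term $v/m+o(\sqrt n)$
(Theorem~\ref{th:plain}). So the conclusion of \cite[Corollary 2]{T18} holds with
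failure probability zero, at every rate and for every multiple of $\sqrt n$,
provided that we allow the construction of the code to fail with probability
$e^{-n^{0.49}}$ (Corollary~\ref{cor:any}).
\item If the block rows vote separately in the first iteration, every error of
weight at most $c\sqrt{n\ln n}$ is corrected, for some constant $c>0$
(Theorem~\ref{th:main}).
\end{itemize}
Our matrices are described by $O(\sqrt n\log n)$ bits. When $t/\sqrt n$ is large
there are more errors than matrices, and a union bound over the errors is useless.
We take instead a union bound over small samples of the error. It shows that a
block row can mislead many positions only along a few translates of the circulant
supports. Translates coming from different block rows hardly meet, so almost every
position is misled by at most one block row.

Letting the second iteration finish by a column intersection bound is the plan of
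\cite{T18}. Approximating sets by members of a small family before a union bound
goes back to Maurey \cite{P81}, and is used for random Cayley graphs in
\cite{AP25}. Other borrowed tools are credited where they appear.

\section{Majority-logic decoding of quasi-cyclic MDPC codes}

\subsection{A random model with several block rows}

Fix integers $2\le m<b$ and reals $0<\alpha<\beta$. Let $p$ tend to infinity, and
let $\alpha\sqrt p\le d\le\beta\sqrt p$. Implied constants may depend on
$m,b,\alpha,\beta$, and inequalities are claimed for large $p$ only. We put
$G=\mathbb Z/p\mathbb Z$, where $p$ need not be prime, and $[b]=\{1,\dots,b\}$. The
average over a finite set $X$ is written $\E_{x\in X}$.

Draw independent uniform $d$-subsets $S_{k,l}$ of $G$, for $k\in[m]$ and
$l\in[b]$. They define a parity-check matrix $\Hm$. Its \emph{positions} are the
pairs $(l,x)\in[b]\times G$, and check $i\in G$ of block row $k$ contains $(l,x)$
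when $i-x\in S_{k,l}$. Thus
\[
n=bp,\qquad v=md,\qquad w=bd,\qquad w/n=d/p,
\]
and the rate is at least $1-m/b$. The code is a submodule of
$(\mathbb F_2[X]/(X^p-1))^b$, so it has a generating set of at most $b$ words, which
takes $O(n)$ bits.

\begin{definition}[separated matrix]
Let $s=\lceil\ln n\rceil$. The matrix $\Hm$ is \emph{separated} if
$|S_{k,l}\cap(z+S_{k',l'})|\le s$ whenever $(k',l',z)\ne(k,l,0)$. We denote by $\cQ$
the distribution of $\Hm$ conditioned on being separated.
\end{definition}

\begin{lemma}\label{lem:sep}
The matrix $\Hm$ is separated with probability $1-o(1)$. In particular $\cQ$ can be
sampled in expected polynomial time.
\end{lemma}

\begin{proof}
An element $x$ of the intersection requires the two memberships $x\in S_{k,l}$ and
$x-z\in S_{k',l'}$. It shares a membership with at most two other elements. An
intersection larger than $s$ therefore has $q=\lceil s/3\rceil$ elements requiring
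$2q$ distinct memberships. This has probability at most
$\binom pq(d/p)^{2q}\le\beta^{2q}/q!=n^{-\omega(1)}$, and there are $O(n)$
intersections to test.
\end{proof}

In a separated matrix two positions share at most $s$ checks in each block row. We
can then apply the following result.

\begin{proposition}[{\cite[Proposition 1]{T18}}]\label{prop:T}
If all columns have weight $v$ and two distinct columns share at most $s'$ rows,
one iteration of bit-flipping corrects any $\lfloor v/(2s')\rfloor$ errors or fewer.
\end{proposition}

With $s'=ms$, one iteration removes any $d^{0.999}$ errors or fewer.

\subsection{Margins and lines}

Let $A$ be the set of positions in error. Put $\sigma^k_A(i)=-1$ if check $i$ of
block row $k$ contains an odd number of elements of $A$, and $\sigma^k_A(i)=1$
otherwise. The \emph{bias} of the block row and the \emph{margin} of a position
$j=(l,x)$ are
\[
\mu_k(A)=\E_{i\in G}\,\sigma^k_A(i),\qquad
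M^k_A(j)=\E_{a\in S_{k,l}}\,\sigma^k_{A\setminus\{j\}}(x+a).
\]
A check votes for the right value of $j$ when it contains an even number of other
errors. Hence $j$ is right after one iteration if $\sum_kM^k_A(j)>0$, and wrong if
this sum is negative.

\begin{definition}[lines]
The \emph{lines} of block row $k$ are the sets
$\Lambda_k(l,l',z)=\{l\}\times(z+S_{k,l'})$, for $l,l'\in[b]$ and $z\in G$. The
\emph{partner} of $\Lambda_k(l,l',z)$ is $\Lambda_k(l',l,z)$. A line is
\emph{dangerous} for $A$ if its partner contains at least $d^{0.999}$ elements of $A$.
\end{definition}

If $(l,x)$ lies on $\Lambda_k(l,l',z)$, each of its checks $x+a$ in block row $k$
contains the position $(l',z+a)$ of the partner. Errors on the partner thus affect
the whole line at once. For $l=l'$ the lines are the usual near-codewords of the
block row. In a separated matrix two distinct lines, from the same block row or
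not, share at most $s$ positions.

\begin{lemma}\label{lem:count}
Consider sets that pairwise share at most $s$ elements. If $|U|\le u$ and
$h^2\ge2su$, at most $2u/h$ of them contain $h$ or more elements of $U$.
\end{lemma}

\begin{proof}
Otherwise $q=\lfloor2u/h\rfloor+1$ of them cover at least
$qh-\binom q2s\ge qh/2>u$ elements of $U$.
\end{proof}

Consequently, if $|A|\le d^{1+o(1)}$, there are at most $d^{0.001+o(1)}$ dangerous
lines, and at most $d^{0.002+o(1)}$ positions lie on two of them.

\section{Worst-case analysis of two iterations}

Let $d\le t=o(\sqrt{n\ln n})$. We say that an event has \emph{overwhelming
probability} if its probability under $\cQ$ is at least $1-\exp(-d^{1-o(1)})$. The
next two lemmas take the place of the independence assumption. They are proved in
the appendix, with an error term $\eta=o(e^{-2wt/n})$ that depends neither on $\Hm$
nor on $A$.

\begin{lemma}\label{lem:margin}
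With overwhelming probability, the following holds for every $k$ and every $A$ with
$|A|\le t$. Among the positions $j$ that lie on no dangerous line of block row $k$,
all but $O(d^{0.99})$ satisfy $|M^k_A(j)-\mu_k(A)|\le\eta$.
\end{lemma}

\begin{lemma}\label{lem:bias}
With overwhelming probability, $\mu_k(A)\ge e^{-2w|A|/n}-\eta$ for every $k$ and every
$A$ with $|A|\le t$.
\end{lemma}

Given $A$, let $Z$ consist of the exceptions in Lemma~\ref{lem:margin} and of the
positions on two dangerous lines. Then $|Z|=O(d^{0.99})$. A position $j\notin Z$ lies
on at most one dangerous line, and
\begin{equation}\label{eq:good}
M^k_A(j)\ge e^{-2w|A|/n}-2\eta>0
\quad\text{unless $j$ is on a dangerous line of block row $k$.}
\end{equation}

\subsection{The standard decoder}

\begin{theorem}\label{th:plain}
Fix $\delta>0$ and put $t^*=\frac n{2w}\ln(m-1)$. For large $n$, a matrix drawn from
$\cQ$ has both of the following properties with probability at least
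$1-e^{-n^{0.49}}$.
\begin{enumerate}
\item[(a)] For every error of weight at most $t^*-\delta\sqrt n$, the first iteration
of bit-flipping leaves $O(n^{0.495})$ errors and the second leaves none.
\item[(b)] Some error of weight at most $t^*+v/m+\delta\sqrt n$ is not corrected by
any number of iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:margin} and~\ref{lem:bias} with
$t=\lceil t^*+d+\delta\sqrt n\rceil$.

(a) Margins are at least $-1$. By \eqref{eq:good}, every $j\notin Z$ satisfies
\[
\sum_kM^k_A(j)\ge(m-1)e^{-2w|A|/n}-1-o(1)\ge e^{2\delta w/\sqrt n}-1-o(1)>0.
\]
The errors left by the first iteration lie in $Z$, and Proposition~\ref{prop:T}
applies.

(b) Let $q=\lceil(t^*+\delta\sqrt n)/d\rceil$, which is bounded. Let $A$ be the sum
modulo $2$ of $q$ distinct lines $\Lambda_1(1,1,z)$. Then $qd-O(s)\le|A|\le qd$, so
$\varepsilon=e^{-2w|A|/n}$ satisfies $(m-1)\varepsilon\le1-\Omega(1)$.

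Consider block row $1$. The number of positions of $\Lambda_1(1,1,z)$ in check $i$
is the number of pairs $(a,a')\in S_{1,1}^2$ with $z+a+a'=i$. It is even unless
$i=z+2a$ for some $a\in S_{1,1}$. So at most $qd$ checks of this block row are
unsatisfied. By Lemma~\ref{lem:count}, all but $O(d^{0.001})$ positions belong to
fewer than $d^{0.999}$ of them. For these positions $M^1_A(j)$ is $-1+o(1)$ if
$j\in A$, and $1+o(1)$ if $j\notin A$.

Consider a block row $k\ge2$. Its lines meet $A$ in at most $qs$ positions, so none
is dangerous for any subset of $A$. Build $A$ one position at a time, using
\[
\mu_k(A'\cup\{j\})=\mu_k(A')-(2d/p)\,M^k_{A'}(j)\qquad(j\notin A').
\]
By Lemma~\ref{lem:margin} we can choose $j$ with $|M^k_{A'}(j)-\mu_k(A')|\le\eta$ at
all but the last $O(d^{0.99})$ steps. Hence
$\mu_k(A)=(1-2d/p)^{|A|}+o(1)=\varepsilon+o(1)$. By the same lemma,
$M^k_A(j)=\varepsilon+o(1)$ for all but $O(d^{0.99})$ positions.

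With $O(d^{0.99})$ exceptions, $\sum_kM^k_A(j)$ is therefore bounded away from zero,
negative on $A$ and positive outside $A$. Changing $A$ in at most $d^{0.995}$
positions changes every margin by at most $2sd^{-0.005}=o(1)$. So an iteration maps
any error within distance $d^{0.995}$ of $A$ to an error within distance
$O(d^{0.99})$ of $A$. The decoder never leaves this neighborhood, which does not
contain the empty set.
\end{proof}

\begin{corollary}\label{cor:any}
Fix $R\in(0,1)$ and $\kappa,C>0$. For arbitrarily large $n$, one can sample in
expected polynomial time an MDPC code of rate at least $R$ and row weight
$(\kappa+o(1))\sqrt n$, made of a bounded number of circulants, with the following
property. With probability at least $1-e^{-n^{0.49}}$ over the code, two iterations
of bit-flipping correct every error of weight at most $C\sqrt n$.
\end{corollary}

\begin{proof}
Choose $m$ with $\ln(m-1)>2\kappa C$, then $b\ge m/(1-R)$ and
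$d=\lceil\kappa\sqrt n/b\rceil$. Apply Lemma~\ref{lem:sep} and
Theorem~\ref{th:plain}(a) with $\delta$ small.
\end{proof}

\subsection{Letting the block rows vote separately}

In Theorem~\ref{th:plain}(b), one block row with a margin close to $-1$ outweighs
the small positive margins of the others. The following \emph{blockwise decoder}
prevents this. It uses $O(n^{3/2})$ operations, as bit-flipping does.
\begin{enumerate}
\item For each $k$, let $\yv_k$ be the result of one iteration of bit-flipping on the
received word, using block row $k$ alone.
\item If $m\ge3$, let $\yv$ be the bitwise majority of $\yv_1,\yv_2,\yv_3$.

If $m=2$, let $J$ be the set of positions where $\yv_1$ and $\yv_2$ differ. Select the
lines of block row $1$ that contain at least $d^{0.995}$ positions of $J$. Obtain
$\yv$ from $\yv_1$ by flipping the positions of $J$ that lie on a selected line.
\item Apply one iteration of bit-flipping to $\yv$, using the whole matrix.
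\end{enumerate}
The rule for $m=2$ is related to the decoder of \cite{BBDS26}, which recognizes the
syndromes of near-codewords and is evaluated by simulation.

\begin{theorem}\label{th:main}
There is a constant $c>0$, depending only on $m,b,\alpha,\beta$, such that the
following holds for large $n$. With probability at least $1-e^{-n^{0.49}}$ over a
matrix drawn from $\cQ$, the blockwise decoder corrects every error of weight at
most $c\sqrt{n\ln n}$.
\end{theorem}

\begin{proof}
It suffices to prove the conclusion for errors of weight at most $t$, along any
sequence of parameters with $d\le t=o(\sqrt{n\ln n})$. Indeed, if no constant worked,
counterexamples of increasing length for $c=1,\frac12,\frac13,\dots$ would give such
a sequence. By Proposition~\ref{prop:T}, it then suffices to show that $\yv$ has at
most $d^{0.999}$ errors.

By \eqref{eq:good}, a position outside $Z$ that is wrong in $\yv_k$ lies on a
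dangerous line of block row $k$. It is therefore wrong in at most one of the
$\yv_k$. For $m\ge3$, all the errors of $\yv$ thus lie in $Z$.

Let $m=2$. The set $J$ is covered by $Z$ and the dangerous lines. Any other line
meets $J$ in at most $|Z|+sd^{0.001+o(1)}<d^{0.995}$ positions, so all selected lines
are dangerous. A flipped position outside $Z$ is then on no dangerous line of block
row $2$. It is right in $\yv_2$, hence in $\yv$. A position outside $Z$ that is wrong
in $\yv_1$ belongs to $J$ and to a dangerous line of block row $1$. It is flipped
unless that line contains fewer than $d^{0.995}$ positions of $J$. So $\yv$ has at
most $|Z|+d^{0.996+o(1)}$ errors.
\end{proof}

\section{Concluding remarks}

A second block row removes the decoding failures of quasi-cyclic MDPC codes while
keeping the key size linear. Our results are asymptotic. The exponents were chosen
to keep the proofs short, they give no practical parameter set, and we make no claim
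about the hardness of key recovery. Two questions remain. First, Tillich's
construction only has to test column intersections, whereas we know of no
polynomial-time test certifying that a given matrix satisfies our theorems. Second,
we do not know whether $\sqrt{n\log n}$ is the right order. The binomial model of the
counters suggests that random errors remain correctable up to order $\sqrt n\log n$.
Our proof stops earlier because its estimator for a parity takes values exponential
in $(wt/n)^2$.

\appendix

\section{Estimating a parity from a sample}

Put $\lambda=td/p=o(\sqrt{\ln n})$. Choose a multiple $K$ of $6$ with
$\lambda+\ln\ln n=o(K)$ and $K^2=o(\ln n)$, and set
\[
\zeta=e^{-K},\qquad\rho=\zeta^5,\qquad\eta=\sqrt\zeta.
\]
Then $\eta=o(e^{-2\lambda})$, as announced. We shall often use that $s$, $t/d$ and
$e^{\lambda}$ are $e^{o(K)}$, that $e^{O(K^2)}=d^{o(1)}$, and that
$d^{-1/K}=e^{-\omega(K)}$.

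From now on we fix a block row and drop the index $k$. The elements of
$\cS=\{(l,a):a\in S_l\}$ are called \emph{labels}. A position $(l,x)$ of check $i$
has the label $(l,i-x)$ in that check, and distinct positions of a check have
distinct labels. By Lemma~\ref{lem:sep}, we may bound the probability of a bad event
for the unconditioned matrix, and then assume that the matrix is separated.

We recover the parity of a set from a sample of rate $\rho$ by truncating the usual
unbiased estimator for erasures (see for instance \cite{MS13}). Let
\[
\phi(y)=(1-2/\rho)^y\,\un_{y<K},\qquad\psi(y)=(2/\rho)^K\,\un_{y\ge K},\qquad
\Psi(N)=\E\,\psi(\Bin(N,\rho)).
\]
Both $|\phi|$ and $\psi$ are bounded by $d^{o(1)}$.

\begin{lemma}\label{lem:est}
We have $|\E\,\phi(\Bin(N,\rho))-(-1)^N|\le\Psi(N)$. The function $\Psi$ is
nondecreasing, vanishes for $N<K$, and for $N\ge K$ satisfies
$1\le\Psi(N)\le\min\{(2eN/K)^K,(2/\rho)^K\}$.
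\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables of parameter $\rho$. Each
factor of $\prod_h(1-2\xi_h/\rho)$ has mean $-1$, so the product has mean $(-1)^N$.
The truncation removes the outcomes with at least $K$ successes. Condition on the
index of the $K$-th success. The factors up to this index have a product of absolute
value at most $(2/\rho)^K$, and the product of the others has mean $\pm1$. This proves
the first claim. The rest follows from $\Psi(K)=2^K$ and
$\prob(\Bin(N,\rho)\ge K)\le\binom NK\rho^K$.
\end{proof}

\section{Checks that contain many errors}

The truncation error is small on average once a few labels are deleted. The idea of
deleting is that of the deletion method for upper tails \cite{JR04}, and Step 1 below
is the disjointness argument of \cite{ET90}. Let $N^Q_A(i)$ be the number of elements
of $A$ in check $i$ whose label is not in $Q$.

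\begin{lemma}\label{lem:tail}
With overwhelming probability, for every $A$ with $|A|\le t$ there is $Q\subset\cS$
with $|Q|\le\rho d$ and $\E_{i\in G}\Psi(N^Q_A(i))\le\zeta$.
\end{lemma}

\begin{proof}
\emph{Step 1: disjoint stars.} An \emph{$r$-star} of a set $A'$ of positions is a set
$\{(l,i-x):(l,x)\in X\}$, where $i\in G$ and $X$ is an $r$-subset of $A'$. Let
$\Sigma_r(A')$ be the largest number of pairwise disjoint $r$-stars contained in $\cS$,
and put $\nu=p\binom{|A'|}r(d/p)^r$. For an integer $q\ge e^2\nu$, the union bound gives
$\prob(\Sigma_r(A')\ge q)\le\nu^q/q!\le e^{-q}$. Since $\sum_{A'}n^{-2|A'|}\le2$, with
overwhelming probability
\begin{equation}\label{eq:stars}
\Sigma_r(A')\le e^2p\binom{|A'|}r(d/p)^r+2|A'|\ln n+d^{1-1/K}
\end{equation}
for all $A'$ and all $1\le r\le2K$. We assume this and fix $A$.

\emph{Step 2: reduction to one scale.} Let $D$ run through $K,2K,4K,\dots$ up to the
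first value that is at least $K/\rho$. There are $O(K)$ values, all $e^{O(K)}$. Put
$\tau_D=\zeta^2(4eD/K)^{-K}=d^{-o(1)}$. By Lemma~\ref{lem:est}, for $N\ge K$ we have
$\Psi(N)\le(4eD/K)^K$, where $D$ is the largest of these values not exceeding $N$. It
is thus enough to find, for each $D$, a set $Q_D$ of at most $\rho^2d$ labels such that
at most $2\tau_Dp$ checks have $N^{Q_D}_A(i)\ge D$. The union $Q$ of these sets then
has $|Q|\le\rho d$ and $\E_i\Psi(N^Q_A(i))=O(K\zeta^2)\le\zeta$. Fix $D$ and put
\[
r=\min(D/6,2K),\qquad\Delta=\lceil D\tau_Dp/(\rho^2d)\rceil=d^{1+o(1)}.
\]

\emph{Step 3: a greedy selection.} Say that the label $(l',a')$ is \emph{tied} to the
position $(l,x)$ if the line $\Lambda(l,l',x-a')$, which passes through $(l,x)$, is
dangerous. The checks that contain both $(l,x)$ and an error with label $(l',a')$
correspond to the errors on the partner of this line. Without a tie there are fewer
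than $d^{0.999}$ such checks.

Discard the checks that contain an error lying on two dangerous lines. Any other
error has at most one tied label. Discard also the checks in which such an error
appears with its tied label. At most $d^{1.002+o(1)}+t\le\tau_Dp$ checks are discarded.
Take $D$ errors in a remaining check, and draw an arc from $j$ to $j'$ when the label
of $j'$ is tied to $j$. There are no loops and all outdegrees are at most $1$, so the
graph is $3$-colorable. Hence some $D/3$ of these errors span no arc.

We build a set $I$ of checks, each with a set $A_i$ of $D/3$ of its errors and the set
$\cS_i$ of their labels. A label is \emph{saturated} once it belongs to $\Delta$ of the
$\cS_i$. While $|I|<\tau_Dp$ and some remaining check $i\notin I$ contains $D$ errors
with unsaturated labels, add $i$ to $I$, with $D/3$ of these errors spanning no arc.
If the process stops with $|I|<\tau_Dp$, at most $D|I|/\Delta\le\rho^2d$ labels are
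saturated, and they form a suitable $Q_D$. It remains to rule out $|I|\ge\tau_Dp$.

\emph{Step 4: a sample with too many stars.} Put each element of $A$ in $A'$
independently with probability $\gamma$. Say that $i\in I$ \emph{survives} if
$|A_i\cap A'|\ge r$, and choose $\gamma$ so that this has probability $\pi=1/\Delta$.
From $\gamma^r\le\pi\le(D\gamma)^r$ and $K/6\le r\le2K$ we get
$d^{-o(1)}\le\gamma\le e^{-\omega(K)}$. In particular $\gamma D=o(1)$, and
\begin{equation}\label{eq:pi}
\pi\ge\binom{D/3}r\gamma^r(1-\gamma)^{D/3}\ge\frac{(\gamma D/6)^r}{2\,r!}.
\end{equation}
Distinct checks $i,i'\in I$ \emph{conflict} if $\cS_i\cap\cS_{i'}\ne\emptyset$. Condition
on the survival of $i$, and sort the checks $i'$ that conflict with it.
\begin{itemize}
\item At most $D\Delta$ have $A_i\cap A_{i'}=\emptyset$. Each survives with probability $\pi$.
\item At most $D^2d^{0.999}$ have $|A_i\cap A_{i'}|=1$, because no label of $\cS_i$ is tied
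to an element of $A_i$. Each survives with probability at most $\pi/\gamma$.
\item At most $D^2s$ have $|A_i\cap A_{i'}|\ge2$, by separation.
\end{itemize}
The expected number of conflicting survivors is at most $D+o(1)+D^2s\le2D^2s$. Keep
each survivor independently with probability $1/(4D^2s)$, then remove the kept checks
that conflict with another kept check. Those that are left give disjoint $r$-stars of
$A'$, so
\[
\E\,\Sigma_r(A')\ge\frac{\tau_Dp\pi}{8D^2s}\ge\frac{\rho^2d}{16D^3s}=de^{-O(K)}.
\]
On the other hand, \eqref{eq:stars} and \eqref{eq:pi} give
\[
\E\,\Sigma_r(A')\le e^2p\frac{(\gamma\lambda)^r}{r!}+2\gamma t\ln n+d^{1-1/K}
\le2e^2p\pi(6\lambda/D)^r+de^{-\omega(K)}.
\]
The last term is negligible against the lower bound. Hence
$\tau_D\le O(D^2s)(6\lambda/D)^r$, which implies
\[
1\le e^{O(K)}(D/K)^{K+2-r}(6\lambda/K)^r.
\]
Either $D\le12K$ or $r=2K$, so the middle factor is at most $e^{O(K)}$. The last factor
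is $e^{-\omega(K)}$, since $\lambda=o(K)$ and $r\ge K/6$. This is a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:margin}}

A \emph{batch} is a set $B$ of positions in one block column $l$, of one of two kinds.
\begin{itemize}
\item An \emph{aligned} batch consists of $\lceil d^{0.98}\rceil$ positions of a line
$\Lambda(l,l',z)$.
\item A \emph{scattered} batch has $\lceil d^{0.99}\rceil$ positions and contains no
aligned batch.
\end{itemize}
Every set of $b\lceil d^{0.99}\rceil$ positions contains a batch. We identify $B$ with
a subset of $G$.

For $x\in B$ and any $a\in G$, the \emph{ordinary} positions of $(x,a)$ are the
positions of check $x+a$ other than $(l,x)$ and, in the aligned case, other than
$(l',z+a)$. A position $(l'',y)$ lies in check $x+a$ exactly when
$(l,x)\in\Lambda(l,l'',y-a)$. This is the line carrying $B$ only if
$(l'',y)=(l',z+a)$. Therefore
\begin{equation}\label{eq:spread}
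\text{for fixed $a$, a position is ordinary for at most $d^{-0.01}|B|$ values of $x\in B$.}
\end{equation}
Let $N(x,a)$ be the number of ordinary positions in $A$. For $g:G\to[-1,1]$ put
\[
F(a)=\E_{x\in B}\,g(x+a)(-1)^{N(x,a)},\qquad F_0(a)=\E_{x\in B}\,g(x+a)\sigma_A(x+a).
\]
The next lemma says that $F$ cannot tell $S_l$ from $G$, even though $A$ and $B$ may
depend on the matrix.

\begin{lemma}\label{lem:transfer}
Let $\cG$ be a family of at most $e^{\sqrt d}$ functions $G\to[-1,1]$ that does not
depend on $\Hm$. With overwhelming probability, for every $A$ with $|A|\le t$, every
batch $B$ and every $g\in\cG$,
\[
\E_{a\in S_l}F(a)=\E_{a\in G}F_0(a)+O(\zeta),\qquad
\E_{a\in S_l}|F(a)|=\E_{a\in G}|F_0(a)|+O(\zeta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a small family of tests.} Let $T$ be a uniform subset of $S_l$ of size
$u=\lceil\zeta^2d\rceil$, which we also view as a set of labels. Consider any data
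consisting of sets $A',Q\subset[b]\times G$ with $|A'|\le2\rho t$ and $|Q|\le\rho d$, a
nonempty $B\subset G$ with $|B|\le\lceil d^{0.99}\rceil$, possibly a pair $(l',z)$, and
$g\in\cG$. Ordinary positions are defined from these data as above. Among the ordinary
positions of $(x,a)$ that belong to $A'$ and whose label is not in $T$, let
$U_{A'}(x,a)$ count those with label outside $Q$, and $V_{A'}(x,a)$ those with label in
$Q$. With $\clip$ denoting the nearest point of $[-1,1]$, define
\begin{align*}
\widehat F(a)&=\clip\E_{x\in B}\,g(x+a)\,\phi(U_{A'}(x,a)),\\
\widehat E(a)&=\clip\E_{x\in B}\big[\psi(U_{A'}(x,a))+\rho^{-1}\un_{V_{A'}(x,a)\ge1}\big].
\end{align*}
Call $T$ \emph{fair} if, for all data, each of $\widehat F$, $|\widehat F|$ and
$\widehat E$ has averages over $T$ and over $G$ that differ by at most $\zeta$.

There are at most $\exp(4\rho t\ln n)$ such functions, and they depend on the matrix
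only through $\cS\setminus T$. Given $\cS\setminus T$, the set $T$ is a uniform $u$-subset
of a set that omits at most $d$ elements of $G$. By Hoeffding's inequality
\cite{H63}, the mean of $u$ values drawn without replacement from a population in
$[-1,1]$ deviates from the population mean by $\zeta/2$ or more with probability at
most $2\exp(-u\zeta^2/8)$. Since $\rho t\ln n=o(\zeta^4d)$, the set $T$ is unfair with
probability at most $\exp(-d^{1-o(1)})$. By Markov's inequality, with overwhelming
probability the matrix is such that, for each $l$, at most a fraction $\zeta$ of the
sets $T$ is unfair. We assume this and the conclusion of Lemma~\ref{lem:tail}.

\emph{Step 2: sampling the error.} Fix $A$, $B$, $g$, the set $Q$ given by
Lemma~\ref{lem:tail}, and a fair $T$. Define $U_A$ and $V_A$ as above, and put
\[
F_T(a)=\E_{x\in B}\,g(x+a)(-1)^{U_A(x,a)},\qquad
E_T(a)=\clip\E_{x\in B}\Big[\Psi(U_A(x,a))+\frac{1-(1-\rho)^{V_A(x,a)}}\rho\Big].
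\]
We have $U_A(x,a)\le N^Q_A(x+a)$, and the last fraction is at most $V_A(x,a)$. Hence
\begin{equation}\label{eq:EG}
\E_{a\in G}E_T(a)\le\zeta+|Q|t/p\le2\zeta.
\end{equation}

Put each element of $A$ in $A'$ independently with probability $\rho$, and fix $a$. The
definitions of $\widehat F(a)$ and $\widehat E(a)$ involve three averages over $x$, with
terms bounded by $d^{o(1)}$. Each term is a function of the number of sampled elements
in a set of ordinary positions. If this set has at most $d^{0.005}$ elements,
\eqref{eq:spread} shows that the term has zero covariance with all but
$d^{-0.005}|B|$ terms. If it is larger, Chernoff's bound shows that at least $K$ of its
elements are sampled, except with probability at most $1/d$. The term is then
constant outside this exceptional event, and its covariance with any term is at most
$d^{-1/2+o(1)}$. Each average thus has variance at most $d^{-0.005+o(1)}$. Since
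$\clip$ is $1$-Lipschitz, Lemma~\ref{lem:est} gives
\[
\E_{A'}|\widehat E(a)-E_T(a)|\le\zeta,\qquad
\E_{A'}|\widehat F(a)-F_T(a)|\le2E_T(a)+\zeta.
\]
By Chebyshev's inequality, $|A'|\le2\rho t$ except with probability at most $\zeta$. We
now average the fairness conditions over $A'$. The one for $\widehat E$, together with
\eqref{eq:EG}, gives
\begin{equation}\label{eq:ET}
\E_{a\in T}E_T(a)=O(\zeta).
\end{equation}
The other two then give
\begin{equation}\label{eq:FT}
\E_{a\in T}F_T(a)=\E_{a\in G}F_T(a)+O(\zeta),\qquad
\E_{a\in T}|F_T(a)|=\E_{a\in G}|F_T(a)|+O(\zeta).
\end{equation}

\emph{Step 3: restoring the omitted labels.} For each $(x,a)$, mark $\min(N(x,a),K)$ of
its ordinary positions in $A$, independently of $T$. If $U_A(x,a)\ne N(x,a)$, then one
of the following holds:
\begin{enumerate}
\item[(i)] $U_A(x,a)\ge K$ or $V_A(x,a)\ge1$;
\item[(ii)] a marked position has its label in $T$.
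\end{enumerate}
The fraction of $x\in B$ satisfying (i) is at most $E_T(a)$. Now let $T$ be uniform. If
$a$ is uniform in $G$ and independent of $T$, then (ii) has probability at most
$Ku/d\le\zeta$. If $a$ is uniform in $T$, it is uniform in $S_l$, and the same bound
holds. Indeed, given $a$, any label other than $(l,a)$ is in $T$ with probability at
most $u/d$, while $(l,a)$ is the label of $(l,x)$, which is not ordinary.

By \eqref{eq:EG} and \eqref{eq:ET}, the mean of $|F_T(a)-F(a)|$ is therefore $O(\zeta)$ in
both experiments, the unfair sets contributing $O(\zeta)$. Averaging \eqref{eq:FT} over
$T$ proves the lemma with $F$ in place of $F_0$. Finally $F(a)=F_0(a)$ unless
$a\in S_l$ or, in the aligned case, $(l',z+a)\in A$. This excludes at most $d+t$ of the
$p$ values of $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Apply Lemma~\ref{lem:transfer} with $\cG=\{1\}$, so that $\E_{a\in G}F_0(a)=\mu(A)$. Suppose
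that there are $2b\lceil d^{0.99}\rceil$ exceptional positions. Half of them have margins
that deviate from $\mu(A)$ in the same direction, and these contain a batch $B$. If
$B$ is scattered, its average margin is $\E_{a\in S_l}F(a)$. If $B$ is aligned, its line
is not dangerous, so $(l',z+a)\in A$ for fewer than $d^{0.999}$ values $a\in S_l$. Its
average margin is then within $2d^{-0.001}$ of $\E_{a\in S_l}F(a)$. In both cases the
average margin is $\mu(A)+O(\zeta)$. This is a contradiction, because $\zeta=o(\eta)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bias}}

We remove the errors one batch at a time. An aligned batch may act unevenly on the
syndrome, so we follow a weighted bias, with weights taken from a small family. The
Fourier truncation that keeps this family small is a standard device, used for
instance in \cite{G05}.

\emph{Step 1: the weights.} Let $\cF$ be the set of functions
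\[
y\mapsto\clip\operatorname{Re}\sum_{\xi\in\Xi}c_\xi e^{2\pi\mathrm i\xi y/p},
\]
where $\Xi\subset G$, $|\Xi|\le d^{0.1}$, and the real and imaginary parts of the $c_\xi$
are multiples of $1/p$ in $[-1,1]$. It contains the constant $1$, and
$\ln|\cF|=O(d^{0.1}\ln n)$.

Let $B$ be aligned, let $\theta:G\to[-1,1]$, and put $f_0(y)=\E_{x\in B}\theta(y-x)$. We
claim that some $f\in\cF$ satisfies $\E_{y\in G}|f(y)-f_0(y)|\le2\zeta$. Put
$\chi(\xi)=\E_{x\in B}e^{-2\pi\mathrm i\xi x/p}$. By separation,
\[
\sum_\xi|\chi(\xi)|^4=\frac p{|B|^4}\sum_{y\in G}|B\cap(B+y)|^2\le\frac{p(s+1)}{|B|^2}
=d^{0.04+o(1)}.
\]
So $\Xi=\{\xi:|\chi(\xi)|\ge\zeta\}$ has at most $d^{0.1}$ elements. The Fourier
coefficients of $f_0$ are those of $\theta$ multiplied by $\chi$. By Parseval's identity,
dropping the frequencies outside $\Xi$ changes $f_0$ by at most $\zeta$ in normalized
$L^2$ norm. Rounding the other coefficients costs less than $\zeta$. Taking the real
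part and clipping do not increase the distance to $f_0$. This proves the claim.

For a batch put $\lambda_B=|B|d/p$. This takes two possible values, both
$O(d^{-0.01})$. A \emph{weight} is a product $\prod_h(1-2\lambda_hf_h)$, where
$f_h\in\cF$, each $\lambda_h$ is one of these two values, and
$\sum_h\lambda_h\le\lambda$. A weight takes values in $[0,e^{2\lambda}]$ and has at most
$d^{0.02+o(1)}$ factors. There are fewer than $e^{\sqrt d}$ weights, and they do not
depend on $\Hm$. We apply Lemma~\ref{lem:transfer} to the weights divided by
$e^{2\lambda}$. Its conclusion then holds for the weights themselves, with error
$O(e^{2\lambda}\zeta)$.

\emph{Step 2: removing one batch.} Write $\langle f,g\rangle=\E_{i\in G}f(i)g(i)$. Let
$|A|\le t$, let $B$ be a batch disjoint from $A$, and let $g$ be a weight. We show that
some $f\in\cF$ satisfies
\begin{equation}\label{eq:step}
\langle g,\sigma_{A\cup B}\rangle\ge\langle g(1-2\lambda_Bf),\sigma_A\rangle
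-O(\lambda_Be^{2\lambda}\zeta).
\end{equation}
Let $N_B(i)$ be the number of positions of $B$ in check $i$. We have
$|\sigma_B-(1-2N_B)|\le4\binom{N_B}2$, and separation gives
$\E_i\binom{N_B(i)}2\le s|B|^2/p\le\lambda_B\zeta$. Since
$\sigma_{A\cup B}=\sigma_A\sigma_B$, it follows that
\[
\langle g,\sigma_{A\cup B}\rangle=\langle g,\sigma_A\rangle
-2\lambda_B\E_{a\in S_l}F_0(a)+O(\lambda_Be^{2\lambda}\zeta).
\]
If $B$ is scattered, then $F=F_0$, because $A\cap B=\emptyset$. Lemma~\ref{lem:transfer}
gives $\E_{a\in S_l}F_0(a)=\langle g,\sigma_A\rangle+O(e^{2\lambda}\zeta)$, and we take $f=1$.

If $B$ is aligned, the position $(l',z+a)$ lies in check $x+a$ for every $x\in B$. Hence
$F_0(a)=\pm F(a)$ for each $a$. Let $\theta$ be the sign of $F_0$, and take $f_0$ and $f$
from Step 1. Lemma~\ref{lem:transfer} gives
\[
\E_{a\in S_l}F_0(a)\le\E_{a\in G}|F_0(a)|+O(e^{2\lambda}\zeta)
=\langle gf_0,\sigma_A\rangle+O(e^{2\lambda}\zeta)
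=\langle gf,\sigma_A\rangle+O(e^{2\lambda}\zeta).
\]
This proves \eqref{eq:step} in both cases.

\emph{Step 3: conclusion.} Split $A$ into disjoint batches $B_1,\dots,B_q$ and a
remainder $A_0$ of size less than $b\lceil d^{0.99}\rceil$. Starting from $g=1$, apply
\eqref{eq:step} to each batch in turn. We obtain a weight $g$ such that
\[
\mu(A)\ge\langle g,\sigma_{A_0}\rangle-O(\lambda e^{2\lambda}\zeta),\qquad
g\ge\prod_h(1-2\lambda_{B_h})\ge e^{-2d|A|/p}-O(\lambda d^{-0.01}).
\]
Moreover $\sigma_{A_0}=1$ outside a fraction $O(d^{-0.01})$ of $G$, and
$g\le e^{2\lambda}$. All the error terms are at most $\zeta^{1-o(1)}=o(\eta)$. Hence
$\mu(A)\ge e^{-2d|A|/p}-\eta$, which is the claim since $d/p=w/n$. \qed

\end{document}
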